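# A Method with Varying Parameter for the Spectral Radius of Weakly Irreducible Nonnegative Tensors: Polylogarithmic Dependence on the Entries for Fixed Order and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Yang and He proved an explicit linear convergence rate for a power-type method with a parameter $p$, applied to indirectly positive tensors. We keep their iteration and vary $p$, computing it from eigenvalues of $n\times n$ Jacobian matrices. In exact arithmetic, for every weakly irreducible nonnegative tensor of order $m$ and dimension $n$ and every positive initial vector, the method converges R-linearly with factor $1-c/\log^{\theta}(6/\gamma)$. Here $\gamma$ is the spectral gap at the Perron vector, $\theta=\max\{0,\lfloor (n-3)/2\rfloor\}$, and constants depend only on $m$ and $n$. The estimate holds after a number of iterations polylogarithmic in the ratios of the data. No constant $p\ge1$ gives a factor below $1-\gamma$. For $n\ge3$ the exponent $\theta$ cannot be lowered by any parameter sequence that serves all initial vectors near the Perron vector, even one chosen for the given tensor.

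**Keywords** Nonnegative tensor · Weakly irreducible tensors · Linear convergence · Varying parameter · Complexity

**Mathematics Subject Classification** 15A18 · 15A69 · 65F15

## 1 Introduction

The spectral radius of a nonnegative tensor is often computed by variants of the NQZ method of Ng, Qi and Zhou [1]. Explicit linear rates were found by Zhang and Qi [2] for essentially positive tensors, and by Zhang, Qi and Xu [3] for a shifted method on weakly positive tensors. For weakly primitive tensors, Friedland, Gaubert and Han [4] bounded the asymptotic factor by a subdominant eigenvalue, and Hu, Huang and Qi [5] proved global R-linear convergence. Li, Yang and He [6] introduced a parameter $p$ and obtained an explicit rate for indirectly positive tensors. Later, Gautier, Tudisco and Hein [7] studied a multiplicative shift. Lins [8] showed that convergence to a positive eigenvector is always R-linear, and Lv and Chen [9] treated weakly irreducible quasi-positive tensors.

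These results share a limit. If $\gamma$ is the spectral gap at the Perron vector, then neither a constant $p\ge1$ nor a nonnegative shift gives a factor below $1-\gamma$. Even for essentially positive tensors, $\gamma$ can be as small as a power of the least positive entry. For affine problems, Akian, Gaubert, Qu and Saadi [10] replaced the gap by a root of it, using momentum and restrictions on the spectrum.

In this paper we show that varying $p$ replaces $1/\gamma$ by $\log^\theta(6/\gamma)$ for all weakly irreducible tensors of a fixed size. For $n\le4$ the factor does not depend on the entries at all. We prove a matching local lower bound for $n\ge3$. We also show that parameters prescribed independently of the tensor cannot remove the power dependence on $\gamma$.

Several ideas come from earlier work. Varying the step of a linear iteration is classical [11]. Nesting long and short steps is the idea of the telescopic projective methods of Gear and Kevrekidis [12]. Kelner et al. [13] used it to obtain polylogarithmic dependence on the condition number for sums of non-interacting convex functions at different scales. Our maps are neither gradients nor such sums, and their scales change along the iteration.

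The constants below are large, the estimate is not monotone from step to step, and rounding errors are not considered. Different methods, such as convex programming [14] and the Newton–Noda iteration [15], already give polynomial time and quadratic convergence, respectively. We claim no advantage over them. Our results concern what the iteration of [6] can achieve.

Section 2 contains the known facts we use and the algorithm. The rate is proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 gives an example.

Throughout, $m,n\ge2$ and $d=m-1$. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{osc}v=\max_i v_i-\min_i v_i$. The letters $C,c$ denote positive constants that depend only on $m,n$ and may change from line to line.

## 2 Preliminaries

For a nonnegative tensor $\mathcal A=(a_{i_1\cdots i_m})$ and $x>0$, put
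$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \lambda_i(x)=(\mathcal Ax^{d})_i/x_i^{d}.$$

**Definition 2.1** ([4–6]) Draw an arc $i\to j$ if some $a_{ii_2\cdots i_m}>0$ has $j\in\{i_2,\dots,i_m\}$. The tensor is *weakly irreducible* if this digraph is strongly connected. It is *indirectly positive* if all $n^2$ arcs are present, and *essentially positive* if $a_{ij\cdots j}>0$ for all $i,j$.

Each of these conditions implies the preceding one. From now on $\mathcal A$ is weakly irreducible. By [4] there is a Perron vector $x^*>0$, unique up to scaling, at which all $\lambda_i$ equal the spectral radius $\rho$. Moreover $\min_i\lambda_i(x)\le\rho\le\max_i\lambda_i(x)$ for all $x>0$.

The iteration of [6], with a varying parameter, is
$$y_i=\lambda_i(x^{(k-1)})^{\frac1{p_k(m-1)}}\,x_i^{(k-1)},\qquad x^{(k)}=y/\|y\|. \tag{2.1}$$
The choice $p_k=1$ is the NQZ method. Let $\bar\lambda^{(k)}$ and $\underline\lambda^{(k)}$ be the largest and least $\lambda_i(x^{(k)})$. The following is the result to be improved.

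**Theorem 2.2** (Theorem 3.8 of [6]) *If $\mathcal A$ is indirectly positive and $p_k=p$ is a fixed positive integer, then*
$$\bar\lambda^{(k+1)}-\underline\lambda^{(k+1)}\le\Big(1-\frac{\beta a_0^{m-1}}{p(m-1)\bar\lambda^{(0)}}\Big)\big(\bar\lambda^{(k)}-\underline\lambda^{(k)}\big).$$
*Here $\beta$ is the least sum of two positive entries with different first indices, and $a_0>0$ is a lower bound for all ratios $\min_i x_i^{(k)}/\max_i x_i^{(k)}$.*

We use logarithmic coordinates. Let $r_i(u)=d^{-1}\log(\lambda_i(e^u)/\rho)$, $u^*=\log x^*$ and $u_0=\log x^{(0)}$. Up to multiples of $\mathbf 1$, which do not affect $r$, iteration (2.1) is
$$u_k=u_{k-1}+t_k\,r(u_{k-1}),\qquad t_k=1/p_k .$$
We call $t_k$ the *step length*. Put
$$g_k=\log(\bar\lambda^{(k)}/\underline\lambda^{(k)})=d\operatorname{osc}r(u_k),\qquad D(u)=\min_{s\in\mathbb R}\|u-u^*-s\mathbf 1\|.$$
The function $D$ is convex and 1-Lipschitz. Since $\min_i r_i\le0\le\max_i r_i$, we have $\|r\|\le\operatorname{osc}r\le2\|r\|$.

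The Jacobian of $r$ is $-L(u)$, where $L=I-P$ and
$$P_{ij}(u)=\frac{x_j\,\partial_j(\mathcal Ax^d)_i}{d\,(\mathcal Ax^d)_i},\qquad x=e^u .$$
The matrix $P(u)$ is stochastic and irreducible. Numerator and denominator are forms of degree $d$ with nonnegative coefficients, so
$$P_{ij}(v)\le e^{2d\|u-v\|}P_{ij}(u). \tag{2.2}$$
If $L[v,w]$ denotes the mean of $L$ on the segment from $w$ to $v$, then
$$r(v)-r(w)=-L[v,w](v-w). \tag{2.3}$$

Zero is a simple eigenvalue of $L(u)$. Let $2\ge\mu_1(u)\ge\dots\ge\mu_{n-1}(u)>0$ be the moduli of the others, and put $\ell(u)=\log(6/\mu_{n-1}(u))>1$. Let $R=\max_i\lambda_i(\mathbf 1)$ and let $a_{\min}$ be the least positive entry of $\mathcal A$. Define
$$\gamma=\mu_{n-1}(u^*),\qquad \ell=\log(6/\gamma),\qquad \kappa=R/a_{\min},\qquad \Lambda=2+\log\kappa+\operatorname{osc}u_0 .$$

We need three known results.

**Lemma 2.3** (Dmitriev and Dynkin [16]) *If $P$ is an $n\times n$ stochastic matrix, every nonzero eigenvalue $\zeta$ of $I-P$ satisfies $|\arg\zeta|\le\pi/2-\pi/n$.*

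**Lemma 2.4** (Matrix-forest theorem, Proposition 3 of [17]) *If $P$ is stochastic and $L=I-P$, then $\operatorname{adj}(sI+L)=\sum_{k=0}^{n-1}Q_ks^{n-1-k}$. Here $(Q_k)_{ij}$ is the total weight of the spanning in-forests with $k$ arcs in which $i$ belongs to a tree rooted at $j$. The weight of a forest is the product of the entries of $P$ on its arcs.*

Since $L\mathbf 1=0$, each row of this adjugate sums to $\det(sI+L)/s$.

**Lemma 2.5** (Theorem 1 of [18], with weights $1/2$) *Let $f$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space. Then $v_k=(v_{k-1}+f(v_{k-1}))/2$ satisfies $\|f(v_k)-v_k\|\le2\Delta/\sqrt{\pi k}$.*

Let $\chi=\sin(\pi/2n)$, and let $\Sigma$ be the closed sector $|\arg z|\le\pi/2-\pi/2n$. On $\Sigma$ we have $\operatorname{Re}z\ge\chi|z|$, and therefore
$$|1-tz|\le e^{-\chi t|z|/2}\qquad(z\in\Sigma,\ t\ge0,\ t|z|\le\chi). \tag{2.4}$$

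The algorithm uses three sufficiently large constants $C_*,b,\omega$ that depend only on $m,n$. They are fixed in this order in Sect. 3. To *run* a list of step lengths means to perform (2.1) with their reciprocals as parameters.

**Definition 2.6** Given $u$, $h\ge1$ and an integer $M\ge2$, put
$$h_j=\min\{h,\ \chi/(C_*\mu_j(u))\}\quad(1\le j<n),\qquad h_n=h_{n+1}=h .$$
Let $B_0$ be the empty list. For $1\le j\le n$, let $A_j$ be the concatenation $(B_{j-1},h_j,B_{j-1})$, and let $B_j$ consist of $M^2$ copies of $A_j$. The *nested list* is $B(u,h)=B_n$. It has at most $(3M^2)^n$ steps.

**Definition 2.7** Let $\nu_1\le\dots\le\nu_q$ be the moduli of the nonreal conjugate pairs of eigenvalues of $L(u)$, and let $Z=\lceil4n\ell(u)/\chi^2\rceil$. The *final list* at $u$ contains, in any order, one step $1/\zeta$ for each nonzero real eigenvalue $\zeta$ of $L(u)$, and $Z^i$ steps $\chi/\nu_i$ for each $1\le i\le q$.

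**Algorithm 2.8**

*Step 1* Choose $x^{(0)}>0$. Put $N=\lceil\Lambda^\omega\rceil$ and $M=N^2$. Perform $N^2M^{2b}$ iterations with $p=2$.

*Step 2* For $h=1,2,4,\dots,2^{N-1}$ perform the following *round*. Run $B(u,h)$, where $u$ is the logarithm of the current iterate. Repeat this from the new iterate until the step lengths used in the round sum to at least $2NM^bh$.

*Step 3* Compute the final list at the logarithm $\bar u$ of the current iterate, and run this same list periodically.

Given a tolerance $\varepsilon$, one stops as soon as $\bar\lambda^{(k)}-\underline\lambda^{(k)}<\varepsilon$. The algorithm does not use $\rho$, $x^*$ or $\gamma$.

## 3 Linear Convergence Analysis for Algorithm 2.8

We show that Step 2 follows the flow $\dot u=r(u)$ for an exponentially long time. After that, Step 3 behaves like a linear iteration.

**Lemma 3.1** *We have $\operatorname{osc}u^*\le C\log\kappa$ and $\ell(u)\le C(\log2\kappa+\operatorname{osc}u)$. In particular $\ell\le C\log2\kappa$ and $D(u_0)\le C\Lambda$.*

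*Proof* Scale $x^*$ so that its least entry is 1. An arc $i\to j$ gives $R(x_i^*)^d\ge\rho(x_i^*)^d\ge a_{\min}x_j^*$, that is, $u_j^*\le du_i^*+\log\kappa$. Following paths from a least entry proves the first bound.

Every positive entry of $P(u)$ is at least $e^{-d\operatorname{osc}u}/(d\kappa)$. By Lemma 2.4, $\mu_1\cdots\mu_{n-1}=\lim_{s\to0}\det(sI+L)/s$ is the total weight of the spanning in-trees. At least one such tree exists, and each $\mu_j\le2$. This gives the second bound. ∎

The next estimates are uniform in the entries of $\mathcal A$.

**Lemma 3.2** *There is $C_*\ge4$ with the following properties.*

(i) *If $\|u-v\|\le1$, then $2/C_*\le\mu_j(v)/\mu_j(u)\le C_*/2$ for all $j$.*

(ii) *Let $\Omega(u)=\{0\}\cup\bigcup_j\{z\in\Sigma:\mu_j(u)/C_*\le|z|\le C_*\mu_j(u)\}$. If $F$ is entire and $v,w$ lie within distance 1 of $u$, then*
$$\|F(L(v))\|\le C\max_{\Omega(u)}|F|,\qquad\|F(L(v))-F(L(w))\|\le C\|v-w\|\max_{\Omega(u)}|F| .$$

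(iii) *Let $\|v-w\|\le1$, $H>0$ and $\hat r(v)=r(w)-L(w)(v-w)$. Then*
$$H\big\|(I+HL(w))^{-1}(r(v)-\hat r(v))\big\|\le C\|v-w\|\big(\|v-w\|+H\|r(v)-r(w)\|\big).$$

*Proof* Let $\|v-w\|\le1$, and let $L'$ be $L(v)$ or $L[v,w]$. By (2.2) and Lemma 2.4, replacing $L(w)$ by $L'$ changes the determinant of $sI+L(w)$, and each entry of its adjugate, by a factor between $e^{-C\|v-w\|}$ and $e^{C\|v-w\|}$. This holds for every $s>0$. Since $(I+HL(w))^{-1}$ is stochastic, we get
$$\|(I+HL')^{-1}-(I+HL(w))^{-1}\|\le C\|v-w\|\qquad(H>0). \tag{3.1}$$

(i) The eigenvalues have nonnegative real parts. Hence $\det(sI+L)$ is within a factor $2^n$ of $s\prod_i\max\{s,\mu_i\}$. It follows that $\mu_1\cdots\mu_j$ is within a factor $2^n$ of $\inf_{s>0}s^{j-n}\det(sI+L)$. So these products, and their successive quotients, change by bounded factors from $u$ to $v$.

(ii) Let $\mathcal C$ be the boundary of $\{z\in\Sigma:|z|\in\bigcup_j[\mu_j(v)/2,2\mu_j(v)]\}$. It lies in $\Omega(u)$ by (i), and $\int_{\mathcal C}|dz|/|z|\le C$. By Lemma 2.3 it surrounds the nonzero eigenvalues of $L=L(v)$, and $|z-\zeta|\ge c(|z|+|\zeta|)$ for every $z\in\mathcal C$ and every eigenvalue $\zeta$. Lemma 2.4 then gives
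$$\|(zI-L)^{-1}\|\le\frac{\det(|z|I+L)}{|z|\,|\det(zI-L)|}\le\frac C{|z|}\qquad(z\in\mathcal C).$$
The first bound follows from
$$F(L)=F(0)I+\frac1{2\pi \mathrm i}\int_{\mathcal C}(F(z)-F(0))(zI-L)^{-1}dz .$$

This formula remains valid near $v$. Let $\partial$ be differentiation with respect to $v$ in a unit direction, and put $W=(zI-L)^{-1}(|z|I+L)$. Then $\|W\|\le C$ and
$$\partial(zI-L)^{-1}=-W\,\big[\partial(|z|I+L)^{-1}\big]\,W .$$
By (3.1) this has norm at most $C/|z|$. Thus $\|\partial F(L(v))\|\le C\max_{\Omega(u)}|F|$ throughout the unit ball about $u$, and the second bound follows.

(iii) By (2.3), the vector $y=v-w-H(r(v)-r(w))$ equals $(I+HL[v,w])(v-w)$. Also $H(r(v)-\hat r(v))=(I+HL(w))(v-w)-y$. Hence
$$H(I+HL(w))^{-1}(r(v)-\hat r(v))=\big[(I+HL[v,w])^{-1}-(I+HL(w))^{-1}\big]y,$$
and (3.1) applies. ∎

Let $\Phi_t$ be the flow of $\dot u=r(u)$. Its Jacobian $V(t)$ solves $\dot V=-L(\Phi_tu)V$ with $V(0)=I$, so it is stochastic. Consequently $\Phi_tv-\Phi_tw$ is a stochastic matrix times $v-w$, and $D(\Phi_tu)\le D(u)$. Also $r(\Phi_tu)=V(t)r(u)$, so $\|r(\Phi_tu)\|\le\|r(u)\|$.

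**Lemma 3.3** *For all $u$ and $t>0$,*

(i) $\|r(\Phi_tu)\|\le CD(u)/t$;

(ii) $\|r(\Phi_tu)-e^{-tL(u)}r(u)\|\le Ct\|r(u)\|^2$;

(iii) *the Jacobian of $r\circ\Phi_t$ at $u$ has norm at most $C(1+D(u))\log(2+t)/t$.*

*Proof* Write $u(t)=\Phi_tu$.

(i) We may assume $\Delta=2D(u)>0$. Fix a sign and put $\eta(s,t)=\max_i\pm(u_i(t+s)-u_i(t))$. Then $\eta\le\min\{\Delta,s\|r(u)\|\}$, and $\eta$ is nonincreasing in $t$.

Let $0<s<t$. Two of the $n+1$ times $t-js/n$, $0\le j\le n$, have a common maximizing index. Call them $t'$ and $t'+a$, where $s/n\le a\le s$. The sum of the two increments of that coordinate equals its increment over $[t',t'+a+s]$ plus its increment over $[t'+a,t'+s]$. Therefore
$$2\eta(s,t)\le\eta(s+a,t-s)+\eta(s-a,t-s). \tag{3.2}$$

Let $K=300n^2$ and $\varphi(y)=2y/(1+y)$. We claim that $\eta(s,t)\le\Delta\varphi(Ks/t)$. Otherwise the difference has a positive supremum on some strip $s\ge0$, $0<t\le t_1$. By the bounds on $\eta$, the supremum is attained at a point with $0<y:=Ks/t<1$. Put $y'=Ks/(t-s)$ and $a'=Ka/(t-s)$. Maximality and (3.2) give
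$$2\varphi(y)\le\varphi(y'+a')+\varphi(y'-a').$$
However, $y'\le y+2y^2/K$ and $y/n\le a'\le y'\le2$. Since $0<\varphi'\le2$ and $\varphi''\le-4/125$ on $[0,4]$, the right side is at most
$$2\varphi(y)+\frac{8y^2}K-\frac{4y^2}{125n^2}<2\varphi(y).$$
This contradiction proves the claim. Dividing by $s$ and letting $s\to0$ gives (i).

(ii), (iii) We freeze coefficients, as in the theory of Kato and Tanabe [19]. For $j=0,1$ put
$$W_j(s)=L(u(s))^je^{-(t-s)L(u(s))}V(s).$$
In $W_j'(s)$ the derivative of $t-s$ cancels that of $V$, and only the variation of $L(u(s))$ remains. On every $\Omega(v)$ we have $|z^je^{-(t-s)z}|\le C(1+t-s)^{-j}$. So Lemma 3.2(ii) gives
$$\|W_j'(s)\|\le C(1+t-s)^{-j}\|r(u(s))\| .$$
For $j=0$, integration over $[0,t]$ gives $\|V(t)-e^{-tL(u)}\|\le Ct\|r(u)\|$, and hence (ii). For $j=1$, integrate over $[t/2,t]$, using (i) and $\|W_1(t/2)\|\le C/t$. This proves (iii), because the Jacobian in question is $-W_1(t)$. ∎

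In the next three lemmas we fix a point $u^\circ$ and consider $B(u^\circ,h)$. We put $\Omega=\Omega(u^\circ)$ and $c_0=\chi^2/(2C_*^2)$, and assume
$$h\ge1,\qquad M\ge2,\qquad1+2C_*h\le e^{c_0M}. \tag{3.3}$$
The *polynomial* of a list $(t_1,\dots,t_k)$ is $\prod_i(1-t_iz)$. Let $\Xi_j$ and $\Pi_j$ be the polynomials of $A_j$ and $B_j$. Thus $\Pi_0=1$, $\Xi_j=(1-h_jz)\Pi_{j-1}^2$ and $\Pi_j=\Xi_j^{M^2}$.

**Lemma 3.4** *For $1\le j\le n$ and $z\in\Omega$ we have $|\Xi_j(z)|\le1$. If $h_{j+1}|z|>\chi$, then $|\Xi_j(z)|\le e^{-c_0}$. Consequently, on $\Omega$,*
$$(1+h_{j+1}|z|)|\Xi_j|^M\le2,\qquad(1+h_j|z|)|\Pi_{j-1}|\le2,\qquad(1+h_j|z|)|\Xi_j|\le4. \tag{3.4}$$

*Proof* We use induction on $j$, noting that $|z|\le2C_*$ and $h_1|z|\le\chi$ on $\Omega$. If $h_j|z|>\chi$, then $j\ge2$ and
$$|\Xi_j(z)|\le(1+2C_*h)e^{-2c_0M^2}\le e^{-c_0}.$$
If $h_j|z|\le\chi$, then $|\Xi_j(z)|\le e^{-\chi h_j|z|/2}\le1$ by (2.4). Suppose in addition that $h_{j+1}|z|>\chi$. Then $h_j<h$, so $j<n$ and $h_j=\chi/(C_*\mu_j)$. The point $z$ lies in no piece of $\Omega$ with index above $j$, because $h_{j+1}|z|\le\chi$ there. Hence $|z|\ge\mu_j/C_*$, and $|\Xi_j(z)|\le e^{-c_0}$.

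The first bound in (3.4) now follows from (3.3). The second follows from the first for $j-1$, or from $h_1|z|\le\chi$ when $j=1$. The third follows by squaring the second. ∎

We next compare a list with its linearization. Let $S$ be the map obtained by running the list, and $\Pi$ its polynomial. Given a *base point* $w$, put $L=L(w)$ and $\hat r(v)=r(w)-L(v-w)$. Let $\hat S$ be the map obtained with $\hat r$ in place of $r$. Then
$$\hat Sv=v+\Big(\frac{1-\Pi}{z}\Big)(L)\,\hat r(v),\qquad\hat r(\hat Sv)=\Pi(L)\hat r(v),\qquad\hat Sv-\hat Sv'=\Pi(L)(v-v'). \tag{3.5}$$

Write $X\lesssim Y$ for $X\le M^CY$. Call the list *stable at scale $H$* if
$$\|\hat Sv-w\|+H\|\hat r(\hat Sv)\|\lesssim s,\qquad\|Sv-\hat Sv\|+H\|r(Sv)-\hat r(\hat Sv)\|\lesssim s^2 \tag{3.6}$$
whenever $s:=\|v-w\|+H\|r(w)\|$ satisfies $s+\|w-u^\circ\|\le M^{-C}$.

**Lemma 3.5** *For $0\le j\le n$, the list $B_j$ is stable at scale $h_{j+1}$.*

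*Proof* By Lemma 3.2(ii) with $F(z)=z$, the matrix $h_1L(\cdot)$ has norm and Lipschitz constant at most $C$ on the unit ball about $u^\circ$. This proves the case $j=0$.

Let $j\ge1$ and $H=h_j$, and suppose that $B_{j-1}$ is stable at scale $H$. We proceed in three parts. In each use of (3.6) below, the quantity required to be small is $\lesssim s+\|w-u^\circ\|$. The requirement is therefore met after enlarging the exponent $C$. This happens at most $3n$ times in all, so the exponents depend only on $m,n$.

*(a) $A_j$ is stable at scale $H$.* Let $S$ belong to $B_{j-1}$. Put $v'=Sv+Hr(Sv)$ and $\hat v'=\hat Sv+H\hat r(\hat Sv)$. By (3.6), $\|\hat v'-w\|\lesssim s$ and $\|v'-\hat v'\|\lesssim s^2$. Apply the first bound of (3.6) at $\hat v'$ and the second at $v'$. It remains to note that (3.4), (3.5) and Lemma 3.2(ii) give
$$\|\hat Sv'-\hat S\hat v'\|+H\|\hat r(\hat Sv')-\hat r(\hat S\hat v')\|\le C\|v'-\hat v'\|\lesssim s^2 .$$

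*(b) The list of $k$ copies of $A_j$ is stable at scale $H$, uniformly for $1\le k\le M^2$.* Let $v_i$ and $\hat v_i$ be the true and linearized points after $i$ copies. Lemmas 3.4 and 3.2(ii) give $\|\Xi_j(L)^i\|\le C$. Since $\hat v_{i+1}-\hat v_i=\Xi_j(L)^i(\hat v_1-v)$, we have $\|\hat v_i-w\|\lesssim s$ for $i\le M^2$. As long as $\|v_i-\hat v_i\|\le s$, part (a) gives
$$v_{i+1}-\hat v_{i+1}=\Xi_j(L)(v_i-\hat v_i)+e_i,\qquad\|e_i\|\lesssim s^2 .$$
Summing this recursion shows inductively that $\|v_i-\hat v_i\|\le M^Cs^2\le s$ for all $i\le M^2$, with one exponent $C$. The bounds on the residuals follow from (a) applied to the last copy, together with $H\|L\,\Xi_j(L)\|\le C$.

*(c) $B_j$ is stable at scale $H'=h_{j+1}$.* Now let $s=\|v-w\|+H'\|r(w)\|$ and $\Theta=\Xi_j^M$. Let $v_i$ and $\hat v_i$ be the points after $iM$ copies of $A_j$. Since $H\le H'$, part (b) gives
$$\|v_i-w\|+H\|r(v_i)\|\lesssim s,\qquad\|v_i-\hat v_i\|\lesssim s^2\qquad(1\le i\le M). \tag{3.7}$$
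By (3.4), the matrices $\Theta(L)$ and $H'L\Theta(L)$ have norm at most $C$. Hence $H'\|\hat r(\hat v_{i+1})\|=H'\|\Theta(L)\hat r(\hat v_i)\|\lesssim s$ for $0\le i<M$.

Put $y_i=H'\|r(v_i)\|$. For $1\le i<M$ we have
$$\begin{aligned}
H'\|r(v_{i+1})-\Theta(L(v_i))r(v_i)\|&\lesssim H'H\|r(v_i)\|^2\lesssim sy_i,\\
H'\|(\Theta(L(v_i))-\Theta(L))r(v_i)\|&\lesssim sy_i,\\
H'\|\Theta(L)(r(v_i)-\hat r(v_i))\|&\lesssim s(s+y_i),\\
H'\|\Theta(L)(\hat r(v_i)-\hat r(\hat v_i))\|&\lesssim s^2 .
\end{aligned}$$
The first line is (b) with $v_i$ as both initial point and base point. The second is Lemma 3.2(ii). The third is Lemma 3.2(iii), since $\|\Theta(L)(I+H'L)\|\le C$. The fourth follows from (3.7). Adding them gives
$$H'\|r(v_{i+1})-\hat r(\hat v_{i+1})\|\lesssim sy_i+s^2. \tag{3.8}$$
For small $s$ this yields $y_{i+1}\le y_i/2+M^Cs$. As $H\ge\chi/(2C_*)$ and $H'\le h\le2^M$, (3.7) gives $y_1\lesssim2^Ms$. Therefore $y_{M-1}\lesssim s$. Now (3.7), and (3.8) with $i=M-1$, prove (3.6) at scale $H'$. ∎

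**Lemma 3.6** *There is an integer $b\ge4n+2$, depending only on $m,n$, with the following property. Assume (3.3) and $h\|r(u^\circ)\|\le M^{-b}$. Let $S$ be the map of $B(u^\circ,h)$ and $T$ the sum of its steps. Then*
$$\|Su^\circ-\Phi_Tu^\circ\|+T\|r(Su^\circ)-r(\Phi_Tu^\circ)\|\le CT\|r(u^\circ)\|/M^2 .$$

*Proof* Every step is at most $h$, and $M^2h\le T\le M^{4n}h$. Let $z\in\Omega$. If $h|z|\le\chi$, replace the factors $1-tz$ by $e^{-tz}$ one at a time. By (2.4) this gives
$$|\Pi_n(z)-e^{-Tz}|\le ChT|z|^2e^{-\chi T|z|/2}.$$
If $h|z|>\chi$, both $|\Pi_n(z)|$ and $|e^{-Tz}|$ are at most $e^{-cM^2}$. Hence, on $\Omega$,
$$|\Pi_n-e^{-Tz}|\le C/M^2,\qquad|(\Pi_n-e^{-Tz})/z|\le Ch\le CT/M^2. \tag{3.9}$$

Take $v=w=u^\circ$ and write $r^\circ=r(u^\circ)$. Measure a position and its residual by the norm in the statement. By Lemma 3.5, replacing $Su^\circ$ and its residual by the linear expressions (3.5) costs $\lesssim Th\|r^\circ\|^2$. By Lemma 3.3(ii) and integration, replacing $\Phi_Tu^\circ$ and its residual by the same expressions with $e^{-Tz}$ in place of $\Pi$ costs at most $CT^2\|r^\circ\|^2$. For large $b$, both errors are at most $T\|r^\circ\|/M^2$. Finally, (3.9) and Lemma 3.2(ii) bound the difference of the linear expressions. ∎

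Since $\Lambda\ge2$, taking $\omega$ large makes $N$ exceed any given constant times $\Lambda^n$. We use this freely below.

**Lemma 3.7** *Steps 1 and 2 take $k_0\le\Lambda^C$ iterations. They end at a point $\bar u$ with $\|r(\bar u)\|\le2^{-N}$ and $D(\bar u)\le D(u_0)+1$.*

*Proof* The map $u\mapsto u+r(u)$ is nonexpansive and fixes every $u^*+s\mathbf 1$. So Step 1 does not increase $D$. Lemma 2.5, applied to a ball of radius $D(u_0)$, shows that it ends with
$$\|r\|\le3D(u_0)/(NM^b)\le1/(2M^b).$$

Condition (3.3) holds in every round, since $h\le2^N$ and $M=N^2$. Put $\varrho=1/(2M^bh)$. Suppose a round starts at $v_0$ with $\|r(v_0)\|\le\varrho$ and $D(v_0)\le D(u_0)+1$. It suffices to show that it ends with $\|r\|\le\varrho/2$ and increases $D$ by at most $1/N$.

Let $v_l$ be the point after $l$ lists, let $T_l$ be the sum of the steps of the $l$-th list, and put $\tau_l=T_1+\dots+T_l$. Since $T_l\varrho\le M^{-2}$, the round ends at a time between $N/\varrho$ and $2N/\varrho$. In particular $\log(2+\tau_l)\le CN$.

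Assume inductively that $\|r(v_l)\|\le2\varrho$ for $l<i$. For $1\le l\le i$, Lemma 3.6 gives
$$\|v_l-\Phi_{T_l}v_{l-1}\|\le CT_l\varrho/M^2 .$$
Hence $D(v_l)\le D(v_0)+CN/M^2\le D(v_0)+1/N$. Also $\|v_l-v_{l-1}\|\le CT_l\varrho\le1$, so Lemma 3.2(i) gives $T_l\le CT_{l+1}$ for $l<i$. It follows that
$$\sum_{l<i}\frac{T_l}{\tau_i-\tau_l}\le C\sum_{l<i}\log\frac{\tau_i-\tau_{l-1}}{\tau_i-\tau_l}\le CN .$$
Now write
$$r(v_i)-r(\Phi_{\tau_i}v_0)=\sum_{l=1}^i\big[r(\Phi_{\tau_i-\tau_l}v_l)-r(\Phi_{\tau_i-\tau_l}\Phi_{T_l}v_{l-1})\big].$$
Bound the term $l=i$ by Lemma 3.6. Bound the others by Lemma 3.3(iii) on the convex set $\{D\le D(u_0)+2\}$. We obtain
$$\|r(v_i)-r(\Phi_{\tau_i}v_0)\|\le C\Lambda N^2\varrho/M^2\le\varrho/4 .$$
Thus $\|r(v_i)\|\le2\varrho$, which completes the induction. At the end of the round, Lemma 3.3(i) gives $\|r(\Phi_{\tau_i}v_0)\|\le C\Lambda\varrho/N\le\varrho/4$. So $\|r(v_i)\|\le\varrho/2$.

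Each round contains at most $4NM^b$ lists. Therefore $k_0\le N^2M^{2b}+4N^2M^b(3M^2)^n\le\Lambda^C$. ∎

**Theorem 3.8** *Let $\mathcal A$ be a weakly irreducible nonnegative tensor of order $m$ and dimension $n$, let $x^{(0)}>0$, and put $\theta=\max\{0,\lfloor(n-3)/2\rfloor\}$. There are $c,C>0$, depending only on $m,n$, such that Algorithm 2.8 enters Step 3 after $k_0\le\Lambda^C$ iterations, and for all $k\ge k_0$,*
$$\underline\lambda^{(k)}\le\rho\le\bar\lambda^{(k)},\qquad\bar\lambda^{(k)}-\underline\lambda^{(k)}\le2\rho\,\alpha^{k-k_0},\qquad\alpha=1-\frac c{\log^\theta(6/\gamma)} .$$
*In terms of the entries, $\alpha\le1-1/(C\log^\theta(2R/a_{\min}))$.*

*Moreover, if the periodic parameters of Step 3 are used from any initial vector sufficiently near $x^*$, then $g_k\le G\alpha^kg_0$, with $G$ independent of $k$ and of that vector.*

*Proof* Put $\bar L=L(\bar u)$ and $\bar\ell=\ell(\bar u)$. Lemmas 3.1 and 3.7 give $\bar\ell\le C\Lambda$, with $C$ independent of $\omega$. The final list has $K\le C\bar\ell^{\,q}$ steps, where $q\le\lfloor(n-1)/2\rfloor\le\theta+1$. Each of its steps satisfies $1+2t\le e^{\bar\ell}$.

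Its polynomial $\Pi$ vanishes at the nonzero real eigenvalues of $\bar L$. Let $\zeta$ belong to the $i$-th nonreal pair. By (2.4), the $Z^i$ factors of that pair have modulus at most $e^{-\chi^2/2}$ at $\zeta$, and those of later pairs have modulus at most 1. At most $nZ^{i-1}$ factors remain. Therefore
$$\log|\Pi(\zeta)|\le Z^{i-1}(n\bar\ell-\chi^2Z/2)\le-2\bar\ell .$$

Let $X$ be the operator induced by $\Pi(\bar L)$ on $\mathbb R^n/\mathbb R\mathbf 1$, normed by osc. It has spectral radius at most $e^{-2\bar\ell}$ and norm at most $e^{\bar\ell K}$. Expanding a power of its Schur triangular form gives
$$\|X^j\|\le Cj^ne^{n\bar\ell K-2\bar\ell(j-n)}\qquad(j\ge n).$$
So $\|X^J\|\le\frac12e^{-\bar\ell J}$ for an integer $J$ that is a sufficiently large constant multiple of $K$. Call $J$ consecutive periods a *sweep*, and put $\Gamma=e^{\bar\ell JK}$. Then $\log\Gamma\le C\bar\ell^{\,2q+1}\le C\Lambda^n$. For large $\omega$, the number $\Gamma^42^{-N}$ is thus below any given positive constant.

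Start the periodic iteration at a point $v$ with $\|v-\bar u\|\le4\Gamma2^{-N}$ and $\|r(v)\|\le2^{-N}$. We claim that each sweep multiplies $\operatorname{osc}r$ by at most $e^{-\bar\ell J}$.

By (2.3), a step multiplies the residual by $I-tL'$, where $L'$ is the mean of $L$ along that step. Within a sweep, the residual therefore grows by a factor at most $\Gamma$, in norm and in oscillation. The distance travelled is at most $\Gamma$ times the initial residual norm. If the claim holds for all earlier sweeps, the total distance travelled up to the end of the current one is at most
$$2\Gamma2^{-N}\sum_{i\ge0}e^{-i}<4\Gamma2^{-N}.$$
By (2.2), every $L'$ in this sweep satisfies $\|L'-\bar L\|\le C\Gamma2^{-N}$. Hence the product of its $JK$ factors differs from $\Pi(\bar L)^J$ by at most
$$CJK\,\Gamma^22^{-N}\le C\Gamma^32^{-N}\le\tfrac14e^{-\bar\ell J}.$$
Since $\|r\|\le\operatorname{osc}r$, the claim follows. After $k$ steps from $v$ we thus have
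$$\operatorname{osc}r\le\Gamma^2e^{-k\bar\ell/K}\operatorname{osc}r(v). \tag{3.10}$$

Take $v=\bar u$. The iterates converge to a zero of $r$, that is, to some $u^*+s\mathbf 1$, at distance less than $4\Gamma2^{-N}\le1$ from $\bar u$. Lemma 3.2(i) gives $\bar\ell\le C\ell$, and so $\bar\ell/K\ge c\ell^{-\theta}$. Hence $e^{-\bar\ell/K}\le\alpha$ for a suitable $c$. By (3.10),
$$g_k\le2d\Gamma^22^{-N}\alpha^{k-k_0}\le\alpha^{k-k_0}\qquad(k\ge k_0).$$
The main estimate follows, because $\bar\lambda^{(k)}-\underline\lambda^{(k)}\le\rho(e^{g_k}-1)\le2\rho g_k$. The bound in terms of the entries follows from Lemma 3.1. Finally, (3.10) applies to every $v$ near $u^*+s\mathbf 1$, which proves the last statement with $G=\Gamma^2$. ∎

*Remark* Theorem 2.2 needs all $n^2$ arcs, and its factor differs from 1 by at most $\beta/\rho$. Theorem 3.8 needs only strong connectivity, and small entries enter only through their logarithm. For $n\le4$ the factor depends on $m$ and $n$ alone.

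The complexity bound corresponding to Theorem 3.10 of [6] is now immediate.

**Theorem 3.9** *Under the assumptions of Theorem 3.8, for $0<\varepsilon\le\rho$, Algorithm 2.8 reaches $\bar\lambda^{(k)}-\underline\lambda^{(k)}<\varepsilon$ in at most*
$$\Lambda^C+C\log^\theta(2R/a_{\min})\,\log(2\rho/\varepsilon)$$
*iterations.*

*Proof* By Theorem 3.8 it suffices that $k-k_0>(1-\alpha)^{-1}\log(2\rho/\varepsilon)$. ∎

## 4 Lower Bounds for the Convergence Rate

In this section the parameters are arbitrary nonzero real numbers that do not depend on $x^{(0)}$. For given $p_1,\dots,p_k$, put
$$\Pi(z)=\prod_{i=1}^k(1-z/p_i),\qquad E_k=\limsup_{x^{(0)}\to x^*,\ g_0>0}g_k/g_0 .$$

**Lemma 4.1** *For every nonzero eigenvalue $\zeta$ of $L(u^*)$, we have $E_k\ge|\Pi(\zeta)|$.*

*Proof* Put $L=L(u^*)$ and $u_0=u^*+sv$. Then $r(u_0)=-sLv+O(s^2)$ and $r(u_k)=-s\Pi(L)Lv+O(s^2)$. The matrix $L$ is invertible on $\mathbb R^n/\mathbb R\mathbf 1$. So $E_k$ is at least the norm of $\Pi(L)$ on this space, and hence at least its spectral radius there. ∎

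*Remark* If all $p_i\ge1$, then $E_k\ge(1-\gamma)^k$ whenever $\gamma\le1$. The NQZ method with a shift $s\ge0$ obeys the same bound, since its linearization is that of $p=1+s/\rho$.

To a positive stochastic matrix $P$ we associate the essentially positive tensor with $a_{ij\cdots j}=P_{ij}$ and all other entries zero. It has $\rho=R=1$, $x^*=\mathbf 1$ and $L(u^*)=I-P$. The next theorem shows that the exponent $\theta$ in the last statement of Theorem 3.8 is optimal.

**Theorem 4.2** *Let $n\ge3$ and $m\ge2$. There are essentially positive tensors with arbitrarily small $\gamma$ such that, for all $k$ and all nonzero real $p_1,\dots,p_k$,*
$$E_k\ge\exp\big(-Ck/\log^\theta(6/\gamma)\big).$$

*Proof* Let $q=\lfloor(n-1)/2\rfloor=\theta+1$. For $1\le i\le q$ define $L_i$ by
$$(L_iv)_s=v_s-v_{2i}\ \ (s<2i),\qquad(L_iv)_{2i}=v_{2i}-v_{2i+1},\qquad(L_iv)_{2i+1}=v_{2i+1}-v_1,$$
with all other coordinates zero. Put $L_{q+1}=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ and $L=\sum_{i=1}^{q+1}\delta^iL_i$. For small $\delta>0$, the matrix $P=I-L$ is positive and stochastic. We take the associated tensor.

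Let $U_i$ be the space of vectors that are constant on $\{1,\dots,2i-1\}$. If $j<i$, then $L_jU_i=0$. If $j\ge i$, then $L_jv-v\in U_i$ for every $v$. So each $U_i$ is invariant. For $i\le q$, the matrix $L_i$ acts on $U_i/U_{i+1}$ as the Laplacian of a directed triangle modulo constants, and each $L_j$ with $j>i$ acts as the identity. Hence the nonzero eigenvalues of $L$ are
$$\zeta_i=\delta^i\,\frac{3+\sqrt3\,\mathrm i}2+\delta^{i+1}+\dots+\delta^{q+1}\qquad(1\le i\le q),$$
their conjugates, and $\delta^{q+1}$ if $n$ is even. For small $\delta$ we have $\delta^i\le|\zeta_i|\le2\delta^i$. Thus $\delta^{q+1}\le\gamma\le2\delta^q$, and $|1-t\zeta_i|\ge\operatorname{Im}\zeta_i/|\zeta_i|>1/e$ for all real $t$.

Put $Y=\log(\delta^{-1/2}-1)$. We claim that, for small $\delta$ and every real $t$,
$$\sum_{i=1}^qY^{i-1}\log|1-t\zeta_i|\ge-2. \tag{4.1}$$
Let $j$ be the least index with $|t\zeta_j|\le\delta^{-1/2}$. If there is none, all terms are positive. Otherwise $\log|1-t\zeta_i|\ge Y$ for $i<j$. The $j$-th term is at least $-Y^{j-1}$, and for $j\ge2$ this is offset by the preceding term. So the terms with $i\le j$ sum to at least $-1$. For $i>j$ we have $|t\zeta_i|\le2\sqrt\delta$, and these terms sum to at least $-4q\sqrt\delta\,Y^q\ge-1$. This proves (4.1).

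Summing (4.1) over $t=1/p_1,\dots,1/p_k$ gives $\max_i\log|\Pi(\zeta_i)|\ge-2k/Y^{q-1}$. Since $\log(6/\gamma)\le CY$, Lemma 4.1 completes the proof. ∎

Finally, the dependence of the parameters on the tensor is necessary.

**Theorem 4.3** *Let $m,n\ge2$ and $0<\delta\le1/2$. For any nonzero real $p_1,\dots,p_k$ there is an essentially positive tensor with $\gamma\ge\delta$, $R/a_{\min}\le n/\delta$ and*
$$E_k\ge\exp\big(-C\delta^{n/(n+2)}k\big).$$

*Proof* Let $W$ be the cyclic shift matrix. For $0\le s\le1/2$, take the tensor associated with $I-L$, where
$$L=\delta(I-\mathbf 1\mathbf 1^{\mathrm T}/n)+s(I-W).$$
Its positive entries are at least $\delta/n$. The nonzero eigenvalues of $L$ are $\delta+s(1-e^{2\pi\mathrm il/n})$, $1\le l<n$, so $\gamma\ge\delta$. As $s$ varies, those with $l=1$ and $l=n-1$ fill $\delta+\mathcal V$, where
$$\mathcal V=\{te^{\pm\mathrm i(\pi/2-\pi/n)}:0\le t\le\sin(\pi/n)\}.$$

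Let $\mathcal G$ be the Green function of the complement of $\mathcal V$ with pole at infinity. Near 0, the sector of this complement that contains the negative axis has opening $\pi(n+2)/n$. The map $z\mapsto(-z)^{n/(n+2)}$ sends it onto a half-disc, on whose diameter the transplanted Green function vanishes. Schwarz reflection gives $\mathcal G(-\delta)\le C\delta^{n/(n+2)}$.

The Bernstein–Walsh inequality [20, Theorem 5.5.7] states that $|F(z)|\le e^{k\mathcal G(z)}\max_{\mathcal V}|F|$ for polynomials $F$ of degree at most $k$. Apply it to $F=\Pi(\delta+\cdot)$ at $z=-\delta$, where $F=1$. Choose $s$ so that the maximum is attained at an eigenvalue, and use Lemma 4.1. ∎

## 5 An Example

We compare the rates analytically; no numerical experiments are reported.

*Example 5.1* Take the tensor from the proof of Theorem 4.2 with $m=3$ and $n=4$. It has $\rho=1$, $a_{\min}=\delta^2/4$ and $\gamma=\delta^2$. The factor given by Theorem 2.2 is at least $1-\delta^2/4$.

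Tuning a constant real $p$ helps only partly. The condition $|1-\zeta_1/p|\le1$ forces $|1/p|\le2/\delta$, and then $|1-\delta^2/p|\ge1-2\delta$. By Lemma 4.1, every constant parameter has a local factor of at least $1-2\delta$.

Here $\theta=0$. For a fixed positive initial vector and $\delta\to0$, Algorithm 2.8 therefore needs only $O(\log^C(1/\delta)+\log(1/\varepsilon))$ iterations, and its factor is independent of $\delta$.

## References

[1] Ng, M., Qi, L., Zhou, G.: Finding the largest eigenvalue of a nonnegative tensor. SIAM J. Matrix Anal. Appl. **31**, 1090–1099 (2009)

[2] Zhang, L., Qi, L.: Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. Numer. Linear Algebra Appl. **19**, 830–841 (2012)

[3] Zhang, L., Qi, L., Xu, Y.: Linear convergence of the LZI algorithm for weakly positive tensors. J. Comput. Math. **30**, 24–33 (2012)

[4] Friedland, S., Gaubert, S., Han, L.: Perron–Frobenius theorem for nonnegative multilinear forms and extensions. Linear Algebra Appl. **438**, 738–749 (2013)

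[5] Hu, S., Huang, Z.H., Qi, L.: Strictly nonnegative tensors and nonnegative tensor partition. Sci. China Math. **57**, 181–195 (2014)

[6] Li, Y.Y., Yang, Q.Z., He, X.: A method with parameter for solving the spectral radius of nonnegative tensor. J. Oper. Res. Soc. China **5**, 3–25 (2017)

[7] Gautier, A., Tudisco, F., Hein, M.: A unifying Perron–Frobenius theorem for nonnegative tensors via multi-homogeneous maps. arXiv:1801.04215

[8] Lins, B.: Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098

[9] Lv, H., Chen, M.: Algorithm and linear convergence of the H-spectral radius of weakly irreducible quasi-positive tensors. Open Math. (2025). doi:10.1515/math-2025-0194

[10] Akian, M., Gaubert, S., Qu, Z., Saadi, O.: Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427

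[11] Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243–255 (1953)

[12] Gear, C.W., Kevrekidis, I.G.: Telescopic projective methods for parabolic differential equations. J. Comput. Phys. **187**, 95–109 (2003)

[13] Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. In: Conference on Learning Theory (2022)

[14] Friedland, S., Gaubert, S.: Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637

[15] Liu, C.S., Guo, C.H., Lin, W.W.: Newton–Noda iteration for finding the Perron pair of a weakly irreducible nonnegative tensor. Numer. Math. **137**, 63–90 (2017)

[16] Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167–184 (1946)

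[17] Chebotarev, P., Agaev, R.: Forest matrices around the Laplacian matrix. Linear Algebra Appl. **356**, 253–274 (2002)

[18] Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)

[19] Kato, T., Tanabe, H.: On the abstract evolution equation. Osaka Math. J. **14**, 107–133 (1962)

[20] Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
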